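Claude

*Autonomous unpublished manuscript*

UDC 519.626.2; 517.977.5

# LOCAL SEARCH CAN DIVERGE FROM AN OPEN DENSE SET OF STARTING CONTROLS IN A LINEAR-QUADRATIC PROBLEM OF BOLZA

Local search by successive linearization is considered for maximizing a Bolza functional that is convex in the state. A linear-quadratic problem with polynomial coefficients and box constraints is constructed for which the method, with exact steps, diverges from an open dense set of starting controls. The values tend to the global maximum with an error of exact order $1/s$, while the processes go round a circle of optimal processes infinitely many times. The same is proved for a time-invariant linear system with a polynomial functional and controls in the product of a disc and a rectangle. The integrands in these examples are not strongly convex in the state.

**Keywords:** nonconvex optimal control, local search, d.c. algorithm, divergence of iterates, logarithmic spirals.

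**1. Introduction.** Strekalovsky [1] proposed a local search method for maximizing a Bolza functional, convex in the state, over a linear control system. At each step the convex terms are linearized and the resulting problem is solved by Pontryagin's maximum principle. This is an optimal control version of the d.c. algorithm (DCA) [2]. The values of the functional converge, and the residual of the maximum principle tends to zero. Convergence of the processes themselves is a separate matter. Theorem 2 of [1] asserts convergence of the states under strong convexity, but the estimate given there bounds only the differences of consecutive states.

In finite dimensions, convergence of the whole sequence follows from the Kurdyka–Łojasiewicz (KL) inequality for subanalytic data, under suitable convexity and smoothness assumptions [3–5]. For indefinite quadratic programs, the projection version of DCA converges linearly [6]. Łojasiewicz-type inequalities also give convergence in analytic optimal control problems without control constraints [7, 8]. In the opposite direction, the divergent gradient and conditional gradient trajectories of [9–11] rely on nonanalytic functions built for the purpose. In Hilbert space the Łojasiewicz inequality may fail even for analytic functionals [12], but this alone does not produce a divergent sequence.

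It is therefore natural to ask whether the method of [1] converges at least for linear-quadratic problems with polynomial coefficients and box constraints. We show that it need not. In our example the states diverge from every starting control outside two proper closed subspaces, although every step is exact and uniquely determined. We know of no earlier example of this kind. The integrand is convex but not strongly convex, so the hypotheses of Theorem 2 of [1] are not met, and we neither use nor disprove that statement.

As in [9, 10], the iterates follow a narrow ridge that winds onto a circle. Here, however, the ridge is generated by the control problem and is not written into the data. One component of the optimal control is $e^{i\theta}(1-t)^{i\beta}$, a spiral of the kind known from Fuller-type problems [13]. The switching time of another component becomes locked to the phase of this spiral, and it can approach $t=1$ only by turning the whole spiral.

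Section 2 gives the data, and Section 3 solves the linearized problem. Section 4 finds all optimal processes. Divergence is proved in Section 5. Section 6 gives a time-invariant form of the example and compares it with discretized and terminal problems. Section 7 contains concluding remarks.

**2. Formulation of the problem.** On $T=[0,1]$ consider the problem

$$\dot x=Ax+B(t)u,\quad x(0)=x_0,\quad u\in\mathcal U=\{u\in L_\infty(T)\mid u(t)\in U\ \text{a.e.}\},\tag{1}$$

$$J(u)=\varphi(x(1))+\int_T\big[g(x(t),t)+f(u(t),t)\big]\,dt\uparrow\max,\tag{2}$$

where $U$ is compact and $\varphi$, $g(\cdot,t)$ are convex and differentiable. Given a process $(x^s,u^s)$, the exact method takes as $u^{s+1}$ any maximizer over $\mathcal U$ of

$$I_s(u)=\langle\nabla\varphi(x^s(1)),x(1,u)\rangle+\int_T\big[\langle\nabla g(x^s(t),t),x(t,u)\rangle+f(u(t),t)\big]\,dt.\tag{3}$$

Such sequences are admissible in [1] for every choice of the tolerances used there. By convexity, $J(u^{s+1})\ge J(u^s)$.

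We now construct the data. Put $r=1-t$, regard functions on $T$ as functions of $r$, and identify $\mathbb R^2$ with $\mathbb C$. Let $H$ be the complex Hilbert space with inner product

$$(v,w)=\int_0^1v\bar w\,r^{40}\,dr$$

and norm $\|\cdot\|$. Let $(Sv)(r)=\int_r^1v$ and $(S^*v)(r)=\int_0^rv$.

Consider the product

$$D(\beta)=(1+i\beta)(2+i\beta)(3+i\beta)(38+i\beta)(39+i\beta)(40+i\beta).$$

The sum of the arguments of its factors increases with $\beta$ and vanishes at $\beta=0$. At $\beta=\sqrt{11}$ the first three factors have product $-60$, so the sum exceeds $\pi$. Fix the $\beta\in(0,\sqrt{11})$ at which it equals $\pi$. Then

$$\gamma:=-D(\beta)\quad\text{satisfies}\quad 0<\gamma\le60\cdot1611^{3/2}<3.9\cdot10^6.$$

Define a self-adjoint operator on $H$ by

$$Kv=\gamma r^{-40}(S^*)^3\big(r^{34}S^3v\big),\qquad (Kv,v)=\gamma\int_0^1r^{34}|S^3v|^2\,dr.$$

Hardy's inequality [14] states that

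$$\int_0^1r^{2b}|Sv|^2dr\le(b+\tfrac12)^{-2}\int_0^1r^{2b+2}|v|^2dr,\qquad b>-\tfrac12 .$$

Apply it with $b=17,18,19$. Since $(17.5\cdot18.5\cdot19.5)^2>3.9\cdot10^7$, we obtain the first of the estimates

$$0\le K\le\tfrac1{10},\qquad r^{40}|(Kv)(r)|\le Cr^{39/2}\|v\|.\tag{4}$$

The second follows from $r^{40}|Kv|\le\gamma r^2\int_0^r\tau^{34}|S^3v|\,d\tau$ and the Cauchy–Schwarz inequality.

Let $v_*=r^{i\beta}$. The function $S^3v_*$ is the sum of $-r^{3+i\beta}/[(1+i\beta)(2+i\beta)(3+i\beta)]$ and a quadratic polynomial. The first summand contributes $-\gamma v_*/D(\beta)=v_*$ to $Kv_*$. Hence

$$L:=v_*-Kv_*\quad\text{satisfies}\quad r^{40}L=r^{37}\times(\text{a quadratic polynomial}).\tag{5}$$

By (4),

$$\|L\|\le\|v_*\|=41^{-1/2},\qquad m:=(v_*,L)\in[0,1/41].$$

Finally, fix a number $c$ such that

$$41/\sqrt{41^2+\beta^2}<c<1,\tag{6}$$

and let $\varepsilon\in(0,1]$ be a small parameter.

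We define two problems $(\mathcal P_\lambda)$, $\lambda\in\{0,1\}$. The control is

$$u=(v,z,y)\in U=V_\lambda\times[-1,1]\times[0,1]\subset\mathbb R^4,$$

where $V_1=[-2,2]^2$ and $V_0$ is the closed unit disc. The states $x_1,\dots,x_5\in\mathbb C$ and $x_6\in\mathbb R$ vanish at $t=0$ and satisfy

$$\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=v+\varepsilon y,$$

$$\dot x_4=i\pi x_4+\tfrac\pi2z,\qquad\dot x_5=r^{40}\overline{L(r)}\,(v+\varepsilon y),\qquad\dot x_6=y.\tag{7}$$

The functional is given by

$$\varphi=\tfrac12|(1-m)x_4+x_5|^2+\tfrac12x_6^2,\qquad g=\tfrac\gamma2r^{34}|x_1|^2,\qquad f=-\tfrac\lambda2r^{40}|v|^2-(r+\varepsilon cr^{40})y.\tag{8}$$

Thus $A$ is constant, and all other coefficients are polynomials in $t$ by (5). In $(\mathcal P_1)$ the set $U$ is a box and $f$ is concave and quadratic in $u$. In $(\mathcal P_0)$ the function $f$ is linear in $u$.

With each control we associate

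$$\hat v=v+\varepsilon y,\qquad p=x_4(1)=\frac\pi2\int_0^1e^{i\pi r}z\,dr,\qquad\rho=\int_0^1y\,dr,\qquad q=(1-m)p+(\hat v,L).$$

Since $x_1=S^3\hat v$ and $x_5(1)=(\hat v,L)$, we have

$$J(u)=\tfrac12|q|^2+\tfrac12\rho^2+\tfrac12(K\hat v,\hat v)-\tfrac\lambda2\|v\|^2-\int_0^1(r+\varepsilon cr^{40})y\,dr.\tag{9}$$

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ do not depend on $\varepsilon$, on the controls or on $s$. We shall decrease $\varepsilon$ finitely many times.

**3. Linearized problem.** Let $u\in\mathcal U$, and let $u^+$ be any solution of the problem linearized at $u$. Quantities belonging to $u^+$ carry the superscript $+$. Put

$$\Sigma=K\hat v+qL,\qquad h(r)=r^{40}(\operatorname{Re}\Sigma(r)-c),\qquad\sigma(r)=\rho-r+\varepsilon h(r).$$

By (9), the value of the functional (3) at a control $\tilde u$ is

$$(1-m)\operatorname{Re}(\bar q\tilde p)+\int_0^1\sigma\tilde y\,dr+\int_0^1r^{40}\Big[\operatorname{Re}(\tilde v\bar\Sigma)-\tfrac\lambda2|\tilde v|^2\Big]dr .$$

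The three components can therefore be found separately.

*The component $z$.* Let $z_\theta=\operatorname{sign}\cos(\pi r-\theta)$. We have

$$\operatorname{Re}(e^{-i\theta}p)\le\frac\pi2\int_0^1|\cos(\pi r-\theta)|\,dr=1,$$

with equality only for $z=z_\theta$. Hence $|p|\le1$ always, and $p=e^{i\theta}$ if and only if $z=z_\theta$. Consequently,

$$p^+=q/|q|\quad\text{if }q\ne0.\tag{10}$$

If $q=0$, then $z^+$ is arbitrary.

*The component $y$.* Since $U$ is bounded, the formula for $K$ and (5) give $h(0)=0$ and $|h'|\le C$. For small $\varepsilon$ the function $\sigma$ is therefore strictly decreasing, and $\sigma(0)=\rho$. Thus $y^+$ is the indicator of the interval $0<r<\rho^+$, and $\rho^+=0$ if and only if $\rho=0$. Either $\sigma(\rho^+)=0$, or $\rho^+=1$ and $\sigma(1)>0$. In both cases

$$\min\{0,\varepsilon h(\rho^+)\}\le\rho^+-\rho\le\varepsilon h(\rho^+).\tag{11}$$

Because $|h(r)|\le Cr$, it follows that

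$$\rho^+=\rho\,(1+O(\varepsilon)).\tag{12}$$

*The component $v$.* If $\lambda=1$, then $v^+(r)$ is the projection of $\Sigma(r)$ onto the square. If $\lambda=0$, then $v^+=\Sigma/|\Sigma|$ wherever $\Sigma\ne0$, and $v^+$ is arbitrary elsewhere. Suppose that $\Sigma=a+e$ at some point, where $|a|=1$. At that point

$$|v^+-a|\le2|e|,\qquad|\operatorname{Im}(\bar a(v^+-\Sigma))|\le6|e|^2,\qquad(1-\lambda)(1-|v^+|^2)\le|e|^2.\tag{13}$$

Indeed, the first inequality holds because $v^+$ is at least as close to $\Sigma$ as $a$ is. It implies the second when $|e|\ge1/2$. If $|e|<1/2$, then $v^+=\Sigma$ for $\lambda=1$. For $\lambda=0$ the left side of the second inequality is then $|\operatorname{Im}(\bar ae)|\,\big|1-|\Sigma|\big|/|\Sigma|\le2|e|^2$. The third inequality needs checking only when $\lambda=0$ and $\Sigma=0$, and then $|e|=1$.

**Definition.** A control is called *regular* if $|p|=1$ and $y$ is the indicator of the interval $0<r<\rho$.

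Thus $u^+$ is regular whenever $q\ne0$. If $q=0$, it can be chosen regular.

**4. Optimal processes.** Put $w=v-pv_*$, $\hat w=w+\varepsilon y$ and $d=\|w\|$. From (5),

$$q-p=(\hat w,L),\qquad\Sigma=pv_*+K\hat w+(q-p)L.\tag{14}$$

Furthermore,

$$((1-K)\hat v,\hat v)=m|p|^2+2\operatorname{Re}(\bar p(q-p))+((1-K)\hat w,\hat w),$$

$$\|\hat v\|^2-\|v\|^2=2\varepsilon\operatorname{Re}(pv_*,y)+\|\hat w\|^2-d^2.$$

Substituting these identities into (9), we obtain, for every $u\in\mathcal U$,

$$J(u)=\frac{1-m}2|p|^2+\frac{1-\lambda}2\|v\|^2-\frac{d^2}2+R+\varepsilon\int_0^1r^{40}\big(\operatorname{Re}(pv_*)-c\big)y\,dr+\Big(\frac{\rho^2}2-\int_0^1ry\,dr\Big).\tag{15}$$

Here $R=\frac12(K\hat w,\hat w)+\frac12|(\hat w,L)|^2$. Since $\frac1{10}+\frac1{41}<\frac18$, we have $0\le R\le\|\hat w\|^2/16$.

Let $u$ be regular. Then the last bracket in (15) vanishes, and the preceding term equals $\varepsilon\Phi(\rho,\arg p)$, where

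$$\Phi(\rho,\theta)=\int_0^\rho r^{40}\big(\cos(\theta+\beta\ln r)-c\big)dr=\rho^{41}\Big(\operatorname{Re}\frac{e^{i\chi}}{41+i\beta}-\frac c{41}\Big),\qquad\chi=\theta+\beta\ln\rho.$$

By (6), there is $c_0>0$ such that

$$-C\rho^{41}\le\Phi\le-c_0\rho^{41}.\tag{16}$$

Introduce

$$\zeta=\varepsilon\rho^{41/2},\qquad\mathcal V=\frac{1-m}2+\frac{1-\lambda}{82}.$$

Then $\|\hat w\|\le d+\zeta$, so $R\le(d^2+\zeta^2)/8$. Also $\|v\|^2\le1/41$ if $\lambda=0$. For $\varepsilon\le4c_0$ and regular $u$, formulas (15) and (16) give

$$\frac38d^2+\frac{\varepsilon c_0}2\rho^{41}\le\mathcal V-J(u)\le\frac{d^2}2+C\varepsilon\rho^{41}+\frac{1-\lambda}2\Big(\frac1{41}-\|v\|^2\Big).\tag{17}$$

Every control $u$ has a regular successor, so $J(u)\le J(u^+)\le\mathcal V$. If $J(u)=\mathcal V$, then $\rho^+=0$ by (17), and hence $y=0$. Now (15) forces $|p|=1$ and $d=0$. Conversely, $J=\mathcal V$ whenever $y=0$, $|p|=1$ and $d=0$. This proves the following result.

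**Theorem 1.** *For sufficiently small $\varepsilon>0$, the optimal value of $(\mathcal P_\lambda)$ is $\mathcal V$, and its optimal controls are exactly*

$$u_\theta=\big(e^{i\theta}(1-t)^{i\beta},\ z_\theta,\ 0\big),\qquad\theta\in\mathbb R/2\pi\mathbb Z.$$

**5. The local search sequence.** Let

$$\mathcal U_0=\{u\in\mathcal U\mid\rho\ne0,\ q\ne0\}.$$

The maps $\rho$ and $q$ are linear, continuous in $L_1$, and not identically zero on the convex set $\mathcal U$. Hence $\mathcal U_0$ is open and dense in $\mathcal U$ in the $L_1$ metric.

Take $u^0\in\mathcal U_0$. For a regular control, $|\hat w|\le5$ pointwise, so (14) gives $|q-p|\le5/41$ and therefore $q\ne0$. By induction, $u^s$ is regular and $\rho_s>0$ for all $s\ge1$. We write $u=u^s$, $u^+=u^{s+1}$ and proceed in four steps.

*Step 1. Decay of the deviation from the spiral.* By (14), the function $e=\Sigma-p^+v_*$ equals

$$e=(p-p^+)v_*+K\hat w+(q-p)L.$$

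We have $|q-p|\le\|\hat w\|/\sqrt{41}$, and (10) gives $|p^+-p|\le2|q-p|$. Using (4) and then (13) with $a=p^+v_*(r)$, we obtain

$$\|e\|\le\Big(\frac3{41}+\frac1{10}\Big)\|\hat w\|\le\frac{d+\zeta}5,\qquad d^+\le\frac25(d+\zeta).\tag{18}$$

By (12), for small $\varepsilon$ this implies $d^+/\zeta^+\le(d/\zeta+1)/2$. Hence there is $s_0$, depending on the sequence, such that $d\le2\zeta$ for all $s\ge s_0$. From now on $s\ge s_0$, so that

$$d,\quad d^+,\quad\|\hat w\|,\quad\|e\|,\quad|q-p|,\quad|p^+-p|\quad\text{are all }O(\zeta).\tag{19}$$

*Step 2. A recursion for the phase and the switching time.* Define

$$Z=(v,v_*)+(1-m)p=Mp+(w,v_*),\qquad M=1-m+\tfrac1{41}\ge1.$$

Since $|(w,v_*)|\le4/41$, we have $Z\ne0$. Choose $\theta_s=\arg Z_s$ so that $|\theta_{s+1}-\theta_s|\le\pi$. By (19), the quantities $Z^+-Z$, $Z-Mp^+$, $e^{i\theta}-p$ and $e^{i\theta}-p^+$ are $O(\zeta)$.

Using (5) and $(\hat v,L)=q-(1-m)p$, we find the exact identity

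$$(\Sigma,v_*)=(\hat v,v_*-L)+mq=Z+\varepsilon(y,v_*)-(1-m)q.$$

Also $(v^+,v_*)=Z^+-(1-m)p^+$. Integrating the second inequality in (13) with the weight $r^{40}$ gives

$$\operatorname{Im}\big[\overline{p^+}(v^+-\Sigma,v_*)\big]=O(\|e\|^2).$$

The number $\overline{p^+}q$ is real by (10). Therefore

$$\operatorname{Im}\big[\overline{p^+}(Z^+-Z)\big]=\varepsilon\operatorname{Im}\big[\overline{p^+}(y,v_*)\big]+O(\zeta^2).$$

On the other hand,

$$\theta^+-\theta=\operatorname{Im}\frac{Z^+-Z}Z+O(\zeta^2),\qquad\frac1Z=\frac{\overline{p^+}}M+O(\zeta),\qquad\varepsilon|(y,v_*)|\le\zeta.$$

It follows that

$$M(\theta^+-\theta)=\varepsilon\operatorname{Im}[e^{-i\theta}(y,v_*)]+O(\zeta^2).$$

Since $(v_*,y)=\rho^{41+i\beta}/(41+i\beta)$ and $\zeta^2=\varepsilon^2\rho^{41}$, this means that

$$M(\theta^+-\theta)=\varepsilon\rho^{41}\big(k(\chi)+O(\varepsilon)\big),\qquad k(\chi)=\frac{\beta\cos\chi-41\sin\chi}{41^2+\beta^2},\tag{20}$$

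where, as before, $\chi=\theta+\beta\ln\rho$.

Next, (4), (5), (14) and (19) give

$$r^{40}|\Sigma-e^{i\theta}v_*|\le Cr^{39/2}\zeta.$$

At $r=\rho^+$ the right side is $O(\varepsilon\rho^{40})$ by (12). Hence

$$h(\rho^+)=(\rho^+)^{40}\big(\cos(\theta+\beta\ln\rho^+)-c\big)+O(\varepsilon\rho^{40}).$$

Applying (12) once more, we can write (11) as

$$\min\{0,\Delta\}\le\rho^+-\rho\le\Delta,\qquad\Delta=\varepsilon\rho^{40}\big(\cos\chi-c+O(\varepsilon)\big).\tag{21}$$

*Step 3. Locking of the switching time to the phase.* At $\chi=0$ both $k(\chi)$ and $\cos\chi-c$ are positive. At $\chi=\pi$ both are negative. By (20) and (21), there is $\nu>0$ such that the following holds for all small $\varepsilon$.

- If $\chi$ is within $\nu$ of $2\pi\mathbb Z$, then $\theta^+>\theta$ and $\rho^+\ge\rho$, so $\chi^+>\chi$.
- If $\chi$ is within $\nu$ of $\pi+2\pi\mathbb Z$, then $\theta^+<\theta$ and $\rho^+<\rho$, so $\chi^+<\chi$.

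By (12) and (20), $|\chi^+-\chi|\le C\varepsilon<\nu$ for small $\varepsilon$. Thus $\chi_s$ can neither cross a point of $2\pi\mathbb Z$ downwards nor cross a point of $\pi+2\pi\mathbb Z$ upwards. Consequently,

$$\chi_s=\theta_s+\beta\ln\rho_s\quad\text{is a bounded sequence.}\tag{22}$$

*Step 4. Growth of the phase.* Put $\Theta=\beta M\theta-\rho^2/2$. Direct calculation gives

$$\rho^{41}\big[\beta k(\chi)-(\cos\chi-c)\big]=-41\,\Phi(\rho,\theta).$$

Hence (12), (20) and the upper bound in (21) yield

$$\Theta^+-\Theta\ge\beta M(\theta^+-\theta)-\tfrac12(\rho+\rho^+)\Delta=-41\varepsilon\Phi(\rho,\theta)+O(\varepsilon^2\rho^{41}).$$

In view of (16) and $|\rho^+-\rho|\le|\Delta|$, for small $\varepsilon$ we have

$$\varepsilon c_0\rho^{41}\le\Theta^+-\Theta\le C\varepsilon\rho^{41}.\tag{23}$$

Now fix $\varepsilon$. In the rest of this section constants may depend on $\varepsilon$ and on the sequence, and $\asymp$ means that the ratio of the two sides lies between positive constants. By (22),

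$$\rho_s^{41}\asymp e^{-41\theta_s/\beta}\asymp e^{-\kappa\Theta_s},\qquad\kappa=\frac{41}{\beta^2M}.$$

The increments in (23) are positive and bounded, so

$$e^{\kappa\Theta_{s+1}}-e^{\kappa\Theta_s}\asymp e^{\kappa\Theta_s}(\Theta_{s+1}-\Theta_s)\asymp1.$$

Summing, we get $e^{\kappa\Theta_s}\asymp s$. Together with (20), this gives

$$\rho_s^{41}\asymp\frac1s,\qquad\theta_s=\frac\beta{41}\ln s+O(1),\qquad\theta_{s+1}-\theta_s=O\Big(\frac1s\Big).\tag{24}$$

By (19) and the third inequality in (13), the first and last terms on the right of (17) are $O(1/s)$. Hence $\mathcal V-J(u^s)\asymp1/s$.

Furthermore, $\rho_s\to0$, $p_s-e^{i\theta_s}\to0$ and $\|v^s-e^{i\theta_s}v_*\|\to0$. Since the controls are uniformly bounded and $z^s=z_{\arg p_s}$, it follows that $u^s-u_{\theta_s}\to0$ in $L_1$. The corresponding differences of states tend to zero uniformly. By (24), $e^{i\theta_s}$ accumulates at every point of the unit circle. Finally, the component $x_3$ of $x(t,u_\theta)$ is

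$$e^{i\theta}\,\frac{1-r^{1+i\beta}}{1+i\beta},$$

which is nonzero for every $t>0$. We have proved the main result.

**Theorem 2.** *There is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\lambda\in\{0,1\}$. Let $\{x^s,u^s\}$ be any sequence of the exact local search for $(\mathcal P_\lambda)$ that starts in the open dense set $\mathcal U_0$. Then:*

1. *$\mathcal V-J(u^s)\asymp1/s$ as $s\to\infty$;*
2. *$\|u^s-u_{\theta_s}\|_{L_1}\to0$, where $\theta_s=(\beta/41)\ln s+O(1)$ and $\theta_{s+1}-\theta_s\to0$;*
3. *the cluster points of $\{x^s,u^s\}$ in $C(T)\times L_1(T)$ are exactly the optimal processes;*
4. *$x^s(t)$ has no limit for any $t\in(0,1]$, and $x^s(\cdot)$ has no limit in $L_2(T)$, even weakly.*

*For the box-constrained problem $(\mathcal P_1)$, the sequence is uniquely determined by $u^0$.*

The condition $\rho\ne0$ cannot be dropped. If $y^0=0$ and $q(u^0)\ne0$, then $\zeta_s=0$ for all $s\ge1$. By (18), $d_s$ and $|p_{s+1}-p_s|$ then decay geometrically, and the method converges.

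**6. Additional features of the example.** We first remove the explicit dependence on time from $(\mathcal P_0)$.

The $j$-fold integral of an input $a$, taken from $t=0$, has the terminal value $\int_0^1r^{j-1}a\,dr/(j-1)!$. Hence $x_5(1)$ and $\int_Tf\,dt$ are linear combinations of the terminal states of two finite chains of integrators, with inputs $v+\varepsilon y$ and $y$. Replace $x_5$ by the first chain, and use the second to move $\int_Tf\,dt$ into $\varphi$.

Next, make $r$ a state by adding the equations $\dot r=-\xi$, $\dot\xi=0$ with $r(0)=\xi(0)=1$. Replace $g$ by $\frac\gamma2r^{34}|x_1|^2+\Lambda r^2$. The second differential of this polynomial is

$$\gamma\,\big|r^{17}dx_1+34r^{16}x_1\,dr\big|^2+\big(2\Lambda-595\gamma r^{32}|x_1|^2\big)dr^2.$$

For large $\Lambda$ it is nonnegative on any prescribed bounded set. Since $r(\cdot)$ does not depend on the control, $J$ and each $I_s$ change only by constants. The method therefore generates the same controls, and we arrive at the following statement.

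**Theorem 3.** *There is a problem*

$$\varphi(x(1))+\int_0^1g(x(t))\,dt\uparrow\max,\qquad\dot x=Ax+Bu,\quad x(0)=x_0,\quad u(t)\in V_0\times[-1,1]\times[0,1],$$

*with constant $A$ and $B$, for which conclusions 1–4 of Theorem 2 hold for every exact sequence starting in $\mathcal U_0$ (with $\mathcal V$ its optimal value). Here $\varphi$ is a convex quadratic polynomial, and $g$ is a polynomial that is convex on an open convex set containing all trajectories.*

Both continuous time and the integral term are essential for the divergence in Theorem 2. This follows from known results, and we include the short argument only for comparison.

In (1), (2), let $B$ and $f$ be polynomial and let $U$ be compact and semialgebraic. Let $\varphi=\frac12|Px|^2$ and $g=\frac12|Q(t)x|^2$, with $Q$ polynomial. Define the output

$$Yu=(Px(1),Q(\cdot)x(\cdot)),$$

with the second component taken in $L_2(T)$. Suppose that either

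(i) the controls are restricted to be constant on the intervals of a fixed finite partition of $T$, or

(ii) $Q=0$.

Then the outputs lie in a finite-dimensional space. On that space put

$$F(\eta)=\max_u\Big[\langle\eta,Yu\rangle+\int_Tf\,dt\Big].$$

In case (i), $F$ is semialgebraic. In case (ii), it is a parametric integral of a globally subanalytic function. By [15], it is then a sum of products of globally subanalytic functions and their logarithms, and so is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. In both cases $\Psi=F^*-\frac12|\cdot|^2$, where $F^*$ is the convex conjugate, is lower semicontinuous and definable. Hence it has the KL property [16].

The outputs $\eta^s=Yu^s$ of the exact method are bounded and satisfy $\eta^{s+1}\in\partial F(\eta^s)$. Therefore

$$\Psi(\eta^{s+1})+\tfrac12|\eta^{s+1}-\eta^s|^2\le\Psi(\eta^s),\qquad\eta^s-\eta^{s+1}\in\partial\Psi(\eta^{s+1}).$$

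In particular, $\eta^{s+1}-\eta^s\to0$. Since $F^*(\eta^{s+1})=\langle\eta^s,\eta^{s+1}\rangle-F(\eta^s)$ and $\partial F$ has closed graph, $\Psi(\eta^{s_j})\to\Psi(\bar\eta)$ whenever $\eta^{s_j}\to\bar\eta$. Theorem 2.9 of [3] states that, for a function with the KL property, these conditions of sufficient decrease, subgradient bound and continuity imply finite length. Thus we obtain the following.

**Proposition.** *Under the above assumptions, in each of the cases (i) and (ii), the outputs of the exact local search satisfy $\sum_s|Yu^{s+1}-Yu^s|<\infty$, and hence converge.*

In $(\mathcal P_\lambda)$ the number $q$ is a component of the output. So $q_s$ converges on every fixed grid, whereas in continuous time it goes round the unit circle infinitely often for every start in $\mathcal U_0$.

**7. Conclusion.** Exact local search for a Bolza functional can diverge even when the system is linear, the functional is quadratic, the coefficients are polynomial and the control set is a box. In the problems constructed here this happens for an open dense set of starting controls, and the error in the functional is of exact order $1/s$.

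The examples also show that square summability of consecutive differences does not suffice for convergence in this class. The convex part of (9) is $\frac12|Yu|^2$, so

$$\tfrac12|Yu^{s+1}-Yu^s|^2\le J(u^{s+1})-J(u^s),$$

and yet $Yu^s$ diverges.

The coefficients of the examples are specially chosen, and the weight in $g$ vanishes at the terminal time. We make no claim about generic data or about uniformly strongly convex integrands. The rotation is logarithmically slow, and no numerical experiment is reported.
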